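# A Rank-Adaptive Convergence Theorem for the Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method solves a large convex program by optimizing repeatedly over small working sets of variables. Under box and equality constraints, its known iteration bounds are polynomial in $1/\epsilon$ or involve a condition number. We present a randomized policy for working set selection that runs in linear time and sees only the terms of the duality gap. With $m$ variables and working sets of size $q$, its speed is governed by the error of the best approximation of rank about $\sqrt q/\log m$, although no such approximation is ever computed. For support vector machines with a linear, polynomial or Gaussian kernel on a fixed bounded domain, $O(m\log(mC/\epsilon))$ iterations with working sets of polylogarithmic size suffice in expectation on every training set. We furthermore show that no policy can, in general, exploit approximations of rank beyond $4q$.

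## 1 Introduction

Training a support vector machine (SVM) amounts to solving a convex quadratic program with one variable per example, box constraints, and a few equations.

*Example 1.* For points $z_i$, labels $y_i\in\{-1,1\}$, a kernel $K$ and a constant $C>0$, the soft margin SVM leads to

$$\min_x \frac12x^\top Qx-\sum_{i=1}^m x_i\ \text{ s.t. }\ y^\top x=0,\ \ \forall i:\ 0\le x_i\le C\ ,\tag{1}$$

where $Q_{i,j}=y_iy_jK(z_i,z_j)$.

The matrix $Q$ is usually too large to be stored. The decomposition method therefore picks a working set of at most $q$ variables, optimizes over them, and repeats. Only the rows of $Q$ that belong to the working set are needed. List and Simon [11] proved convergence for general quadratic programs under three abstract conditions on the selection policy. As the main task for further research, they named the trade-off between cheap selection, fast convergence and generality. They also asked whether it is enough to select the largest terms of the duality gap, as proposed by Schölkopf and Smola [19].

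Two kinds of rates are known today. The first is due to Hush and Scovel [9], and was improved and generalized by List and Simon [12]. For problem (1) it yields accuracy $\epsilon$ after about $m^2C^2\max_iQ_{i,i}/\epsilon$ iterations. For general equations, each selection requires a linear program over all variables. The second kind is linear convergence [13, 17, 20, 21], at a rate that depends on the smallest eigenvalue of $Q$ or on an error bound constant. These quantities can be arbitrarily bad even for points on a line. Johnson and Guestrin [10] obtain a prescribed amount of progress per iteration, but do not bound the size of the working set.

None of these rates profits from the fact that kernel matrices tend to be close to matrices of low rank. For *unconstrained* problems, it is known that suitably sampled blocks neutralize the leading eigenvalues [7, 14, 18]. Those analyses treat a step as a linear projection, which it no longer is when bounds are present. Interior point methods can exploit low rank under constraints [8], but they work on an explicit factorization and are not decomposition methods.

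Our policy is related to the random sampling technique of Clarkson [4], which Balcázar, Dai, Tanaka and Watanabe [2] applied to SVMs. In their analysis one sample must eventually hold all support vectors, so the bounds depend on the soft margin parameter and on the dimension of the feature space. Our approach differs in three respects:

- a sample only has to yield its fair share of the possible cost reduction
- the number of support vectors plays no role
- the feature space may have infinite dimension

We borrow the multiplicative weights from [4], and the incremental way of sampling from the online set cover algorithm of Alon et al. [1]. Sampling according to gap terms was used by Osokin et al. [16] for problems without coupling equations.

The main result can be summarized as follows. Scale the box to $[0,1]^m$, let $k$ be the number of equations, and let $\Delta_0$ be the initial distance from the optimal cost. Let $\sigma_d$ be the smallest number such that all feature vectors lie within distance $\sigma_d$ of some $d$-dimensional subspace. Our policy reaches accuracy $\epsilon$ after an expected number of

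$$O\left(\frac{m}{\sqrt q}\left(\log m\cdot\log\frac{2\Delta_0}{\epsilon}+\log^3m\cdot\frac{m\sigma_d^2}{\epsilon}\right)\right)\tag{2}$$

iterations, simultaneously for all $d$ with $k+d+1\le\sqrt q/(128\log_2m)$. The number of rows of $Q$ that it fetches is at most $O(\sqrt q)$ times (2). For $d=0$, this row count matches that of [12] up to logarithms, with no linear program in the selection. For smooth kernels, $\sigma_d$ decreases so fast that the term in $1/\epsilon$ disappears. To our knowledge, this is the first bound for the decomposition method on (1), with small working sets, that is logarithmic in $1/\epsilon$ and $C$ and contains no condition number. The theorem holds for all smooth convex cost functions, with an arbitrary separable convex term added.

Section 4 shows what cannot be achieved. The policy of [11] may need $\Omega(m^2/\epsilon)$ iterations when $Q$ has rank one. The policy of Schölkopf and Smola, in the form described in [11], need not converge. For the best possible policy, the relevant quantity is $\sigma_d$ with $d$ of order $q$.

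## 2 Definitions, Notations and Basic Facts

The Euclidean or Hilbert space norm is written $\|\cdot\|$, and $\log$ is the logarithm to base 2. For $I\subseteq\{1,\dots,m\}$, the complement is denoted by $J$, and $x_I,x_J$ are the corresponding parts of $x\in\mathbb R^m$. For weights $\pi\in\mathbb R^m$ we put $\pi(I)=\sum_{i\in I}\pi_i$. A positive number divided by zero is read as $+\infty$. Throughout,

$$L:=2\log m\ .$$

### 2.1 Convex Programming subject to Box Constraints

Let $\phi_1,\dots,\phi_m$ be vectors in a real Hilbert space $H$. We write $\Phi x=\sum_ix_i\phi_i$ and $\Phi^\top u=(\langle\phi_i,u\rangle)_{i}$. Our basic problem $\mathcal P$ is

$$\min_x f(x)=F(\Phi x)+\sum_{i=1}^m\rho_i(x_i)\ \text{ s.t. }\ Ax=b,\ \ x\in[0,1]^m\ .\tag{3}$$

Here $A\in\mathbb R^{k\times m}$, the functions $\rho_i:\mathbb R\to\mathbb R$ are convex, and $F:H\to\mathbb R$ is convex with a 1-Lipschitz gradient. We assume that a feasible solution is given. We fix an optimal solution $x^*$ and put $\Delta(x)=f(x)-f(x^*)$.

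Some remarks on the scope of (3):

- Any bounded box can be scaled to $[0,1]^m$.
- A convex quadratic $\frac12x^\top Qx+w^\top x$ is obtained from $F=\frac12\|\cdot\|^2$, $Q_{i,j}=\langle\phi_i,\phi_j\rangle$ and $\rho_i(\xi)=w_i\xi$. No submatrix of $Q$ has to be definite. A non-negative diagonal matrix added to $Q$ can be put into the $\rho_i$.
- Every convex function on $\mathbb R^m$ with a Lipschitz gradient is obtained with $\Phi$ a multiple of the identity.

The *$d$-th width* of $\mathcal P$ is the Kolmogorov width of its feature vectors,

$$\sigma_d:=\min_{\dim W\le d}\ \max_i\ \mathrm{dist}(\phi_i,W)\ ,$$

where $W$ ranges over linear subspaces of $H$. In the quadratic case, $\sigma_0^2=\max_iQ_{i,i}$, and $\sigma_d=0$ for $d\ge\mathrm{rank}\,Q$.

For $x_i\in[0,1]$ and a real number $\gamma$, the *$i$-th gap term* is

$$c_i(x_i,\gamma):=\max_{\xi\in[0,1]}\ \big(\rho_i(x_i)-\rho_i(\xi)+\gamma\,(x_i-\xi)\big)\ .\tag{4}$$

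As a function of $\gamma$, it is non-negative, convex and 1-Lipschitz. In the quadratic case it equals

$$x_i\max\{0,\gamma+w_i\}+(1-x_i)\max\{0,-\gamma-w_i\}\ .$$

For $\gamma=(Qx-A^\top\beta)_i$, these are the terms whose sum, minimized over $\beta$, is the function $C(x)$ of [11].

### 2.2 Subproblems and their Price Vectors

For a feasible $x$ and a working set $I$, the subproblem $\mathcal P_{I,x_J}$ asks for a minimizer $x'$ of $f$ among the feasible solutions with $x'_J=x_J$. By the Karush-Kuhn-Tucker conditions, there is a multiplier $\beta\in\mathbb R^k$ such that

$$g:=\Phi^\top\nabla F(\Phi x')-A^\top\beta\quad\text{satisfies}\quad\forall i\in I:\ c_i(x'_i,g_i)=0\ .\tag{5}$$

We call $g\in\mathbb R^m$ a *price vector*. Solving a subproblem will mean finding $x'$ and $\beta$. If they are not unique, any choice is allowed. For $I=\emptyset$ we take $\beta=0$.

**Lemma 1.** *Let $x,I,x',g$ be as above. Put $G=f(x)-f(x')$ and $u=\nabla F(\Phi x')-\nabla F(\Phi x)$. Then*

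$$\frac12\|u\|^2+\sum_{i\in I}c_i(x_i,g_i)\le G\ ,\tag{6}$$

$$\sum_{i=1}^m\big(\rho_i(x_i)-\rho_i(x^*_i)+g_i(x_i-x^*_i)\big)\ge\Delta(x)-G\ .\tag{7}$$

*Proof.* Let $\Lambda(z)=\sum_i\rho_i(z_i)+g^\top z$. For $i\in I$, (5) says that $x'_i$ minimizes $\rho_i(\xi)+g_i\xi$ on $[0,1]$. Since $x_J=x'_J$, it follows that

$$\Lambda(x)-\Lambda(x')=\sum_{i\in I}c_i(x_i,g_i)\ge0\ .\tag{8}$$

A convex function with a 1-Lipschitz gradient satisfies [15, Theorem 2.1.5]

$$F(\Phi x)\ge F(\Phi x')+\langle\nabla F(\Phi x'),\Phi(x-x')\rangle+\tfrac12\|u\|^2\ .$$

The inner product equals $g^\top(x-x')$ because $A(x-x')=0$. Hence $G\ge\Lambda(x)-\Lambda(x')+\frac12\|u\|^2$, which is (6). Likewise, convexity of $F$ gives $\Lambda(x')-\Lambda(x^*)\ge f(x')-f(x^*)=\Delta(x)-G$. Adding (8) yields (7). □

### 2.3 The Decomposition Method

The policy has one parameter, a positive integer $h$. The size of the working sets is bounded by

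$$q:=4h^2\le m\ .$$

The method runs in *stages* of at most $h$ iterations. A stage that starts at the feasible solution $x$ proceeds as follows.

(1) Set $x^0:=x$, $I^0:=\emptyset$, $g^0:=\Phi^\top\nabla F(\Phi x)$, and $\pi^0_i:=1/m$ for all $i$.

(2) For $s=0,\dots,h-1$:

- (a) Compute the terms $c^s_i:=c_i(x^s_i,g^s_i)$. If the indices with $c^s_i>0$ have total weight at most $h$, set $p^s_i:=\pi^s_i$ for these indices and $p^s_i:=0$ for the others. Otherwise set
$$p^s_i:=\pi^s_i\min\{1,c^s_i/\theta\}\ ,\quad\text{with }\theta>0\text{ chosen such that }\sum_ip^s_i=h\ .$$
- (b) Obtain $I^{s+1}$ from $I^s$ by adding each index $i$ independently with probability $\min\{1,p^s_i\}$. Set $\pi^{s+1}:=\pi^s+p^s$.
- (c) If $|I^{s+1}|>q$, end the stage at $x^s$. Otherwise solve the subproblem at $x^s$ with working set $I^{s+1}$. Let $x^{s+1}$ be its solution and $g^{s+1}$ its price vector.

The next stage starts at the last solution found.

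This is the ordinary decomposition method: all iterates are feasible, and each step minimizes exactly over the working set. Only the selection is new. It uses nothing but the terms $c^s_i$, and takes $O(m)$ operations once they are known. Indeed, $\sum_i\pi_i^s\min\{1,c_i^s/\theta\}$ is continuous and monotone in $\theta$, and affine in $1/\theta$ between consecutive terms, so $\theta$ is found by repeated median selection.

We speak of an *insertion* when an index enters the working set of a subproblem that is actually solved. A stage makes at most $q$ insertions. In the quadratic case, an insertion costs one row of $Q$, and the price vector is updated from the stored rows with $O((q+k)m)$ operations.

Three facts are immediate from the definition:

- The sets $I^s$ are nested. Hence $x^s$ solves the subproblem with working set $I^s$ at the starting point $x$, and Lemma 1 applies to $x,I^s,x^s,g^s$.
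- We have $c^s_i=p^s_i=0$ for $i\in I^s$, and $c^s_i=c_i(x_i,g^s_i)$ for $i\notin I^s$.
- The total weight after $s$ iterations is at most $1+sh$.

## 3 Analysis of the Decomposition Method

We show that a stage achieves a large cost reduction with probability at least $1/2$. Suppose the reduction is small. By (6), the terms inside the working set are then small. Since the working set is a random sample, the terms outside have a small weighted average, and so the threshold $\theta$ is small. An index with a large term therefore has its weight doubled, and this can happen to it only $L$ times.

We would now like to average (7) over the stage and conclude that $\Delta(x)$ is small. The obstacle is that every index has its own exceptional iterations, in which its term may be arbitrarily large. Here the approximate low rank is used a second time. It allows us to express the exceptional price vectors through the others, up to a small error.

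In this section we fix $d\ge0$ such that

$$k+d+1\le n:=\left\lfloor\frac{h}{32L}\right\rfloor\ ,\tag{9}$$

and write $\sigma=\sigma_d$. Note that $h\le64nL$, $L\ge4$ and $\ln(2m+1)\le L$. We consider one stage, starting at $x$ with $\Delta:=\Delta(x)>0$, and put

$$\tau:=\frac{h\Delta}{5mL}\ ,\qquad\Gamma:=\min\left\{\frac{h\tau}{48},\ \frac{\tau^2}{48^2\sigma^2L}\right\}\ .\tag{10}$$

We abbreviate $\ell_i(\gamma)=c_i(x_i,\gamma)$, $G^s=f(x)-f(x^s)$ and $u^s=\nabla F(\Phi x^s)-\nabla F(\Phi x)$. Until the proof of Lemma 5, we ignore the size test in step (c), so that the stage has exactly $h$ iterations.

### 3.1 The Structure of the Price Vectors

Let $W_0$ be a subspace that attains $\sigma_d$, and let $\psi^0_i$ be the component of $\phi_i$ orthogonal to $W_0$. The quadratic form $u\mapsto\sum_i\langle\psi^0_i,u\rangle^2$ has trace at most $m\sigma^2$. Enlarge $W_0$ to a subspace $W$ by adding the $n$ leading eigenvectors of this form (all those with a positive eigenvalue, if there are fewer). The components $\psi_i$ of the $\phi_i$ orthogonal to $W$ then satisfy

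$$\|\psi_i\|\le\sigma\quad\text{and}\quad\forall u\in H:\ \sum_{i=1}^m\langle\psi_i,u\rangle^2\le\frac{m\sigma^2}{n}\|u\|^2\ .\tag{11}$$

Let $U\subseteq\mathbb R^m$ be spanned by $g^0$, by $\Phi^\top W$, and by the rows of $A$. By (9), $\dim U\le1+(d+n)+k\le2n$. Each price vector has the form $g^s=g^0+\Phi^\top u^s-A^\top\beta$. Splitting $u^s$ along $W$ gives

$$g^s_i=v^s_i+\langle\psi_i,u^s\rangle\quad\text{with }v^s\in U\ .\tag{12}$$

The space $U$ and the vectors $\psi_i$ do not depend on the random choices made during the stage.

The next lemma says that there are only few candidates for the set of indices with large terms. Its first step is a covering argument of Zhang [22].

**Lemma 2.** *For each $a>0$ there is a family $\mathcal S_a$ of subsets of $\{1,\dots,m\}$ with*

$$\ln|\mathcal S_a|\le\left(2n+\frac{18\Gamma\sigma^2}{a^2}\right)L$$

*and the following property. If $g_i=v_i+\langle\psi_i,u\rangle$ with $v\in U$ and $\|u\|^2\le2\Gamma$, then some $S\in\mathcal S_a$ satisfies*

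$$\{i\mid\ell_i(g_i)>a\}\ \subseteq\ S\ \subseteq\ \{i\mid\ell_i(g_i)>a/3\}\ .$$

*Proof.* Start with $u'=0$. While there is an $i$ with $|\langle\psi_i,u-u'\rangle|>a/3$, add $\pm\frac{a}{3\sigma^2}\psi_i$ to $u'$, using the sign of this inner product. Each step lowers $\|u-u'\|^2$ by at least $a^2/(9\sigma^2)$. There are thus at most $18\Gamma\sigma^2/a^2$ steps, and none if $\sigma=0$. The final $u'$ belongs to a fixed set $\mathcal N$ of at most $(2m+1)^{18\Gamma\sigma^2/a^2}$ vectors.

Let $\mathcal S_a$ consist of the sets

$$\{i\mid\ell_i(v_i+\langle\psi_i,u'\rangle)>2a/3\}\ ,\qquad v\in U,\ u'\in\mathcal N\ .$$

The two inclusions hold because $\ell_i$ is 1-Lipschitz.

To count these sets, fix $u'$. Since $\ell_i$ is convex, the membership of $i$ is decided by two strict linear inequalities in $v_i$. On a space of dimension at most $2n$, a system of $2m$ such inequalities has at most $\sum_{j\le2n}\binom{2m}{j}\le(2m+1)^{2n}$ truth patterns (see [6]). Multiplying by $|\mathcal N|$ gives the bound. □

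### 3.2 Facts Being Valid with Constant Probability

**Lemma 3.** *With probability at least $3/4$, every $s\in\{0,\dots,h-1\}$ with $G^s\le\Gamma$ satisfies*

$$\forall i:\quad p^s_i\ge\pi^s_i\min\{1,c^s_i/\tau\}\ .\tag{13}$$

*Proof.* For a fixed set $S$ of indices, let

$$M_s(S):=2^{-|I^s\cap S|}\exp\Big(\frac12\sum_{t<s}\sum_{i\in S}\min\{1,p^t_i\}\Big)\ .$$

Only indices outside $I^s$ have $p^s_i>0$. A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb E\,2^{-X}=1-p/2\le e^{-p/2}$. Hence $M_s(S)$ is a non-negative supermartingale with $M_0(S)=1$. By the maximal inequality, the probability that it ever reaches a value $\lambda$ is at most $1/\lambda$.

Let $a_j=2^{-j}\tau$. By the union bound, with probability at least $1-\sum_{j\ge1}2^{-j-2}=3/4$ we have $M_s(S)<2^{j+2}|\mathcal S_{a_j}|$ for all $s$, all $j\ge1$ and all $S\in\mathcal S_{a_j}$. Assume this event. An index $i\notin I^s$ had $p^t_i<1$ for all $t<s$, so its weight is $1/m+\sum_{t<s}\min\{1,p^t_i\}$. Taking logarithms, we obtain for $S\in\mathcal S_{a_j}$

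$$\pi^s(S\setminus I^s)\le2j+5+4nL+\frac{36\Gamma\sigma^2L}{a_j^2}+2|I^s\cap S|\ .\tag{14}$$

Now let $G^s\le\Gamma$ and write $\ell_i=\ell_i(g^s_i)$. By (6), we have $\|u^s\|^2\le2\Gamma$ and $\sum_{i\in I^s}\ell_i\le\Gamma$. Choose $j_0$ with $4h\le2^{j_0}<8h$. Every $\ell\ge0$ satisfies

$$\min\{\ell,\tau\}\le a_{j_0}+\sum_{j=1}^{j_0}a_j\,\mathbf 1[\ell>a_j]\qquad\text{and}\qquad\sum_{j\ge1}a_j\,\mathbf 1[\ell>a_j/3]\le6\ell\ .$$

The total weight is at most $1+(h-1)h\le h^2$. For each $j\le j_0$, we apply (14) to the set that Lemma 2 provides for $g^s$ and $a_j$. This gives

$$\begin{aligned}\sum_{i\notin I^s}\pi^s_i\min\{\ell_i,\tau\}&\le a_{j_0}h^2+\sum_{j=1}^{j_0}a_j(2j+5+4nL)+36\Gamma\sigma^2L\sum_{j=1}^{j_0}\frac1{a_j}+12\sum_{i\in I^s}\ell_i\\&\le\frac{h\tau}{4}+(9+4nL)\tau+\frac{576\,\Gamma\sigma^2Lh}{\tau}+12\Gamma\ .\end{aligned}$$

The second summand is less than $h\tau/4$, since $h\ge32nL$ and $nL\ge4$. By (10), each of the last two is at most $h\tau/4$. Therefore

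$$\sum_{i=1}^m\pi^s_i\min\{1,c^s_i/\tau\}<h\ .$$

If step (a) uses a threshold $\theta$, this forces $\theta<\tau$, and (13) follows. Otherwise $p^s_i=\pi^s_i$ whenever $c^s_i>0$, and (13) holds as well. □

**Corollary 1.** *If the event of Lemma 3 occurs and $G^h\le\Gamma$, then*

$$\forall i:\quad\sum_{s=0}^{h-1}\min\{1,c^s_i/\tau\}\le L\ .$$

*Proof.* We have $G^s\le G^h\le\Gamma$ for all $s$, so (13) always applies. Since $1+t\ge2^t$ on $[0,1]$, the sum is at most $\log(\pi^h_i/\pi^0_i)$. Finally, $\pi^h_i\le1+h^2\le m$ and $\pi^0_i=1/m$. □

### 3.3 Averaging with Exceptions

We use a result of Cohen, Lee, Musco, Musco, Peng and Sidford [5, Lemma 1]. *Let $V$ be a real matrix with $r$ columns and let $\alpha>0$. The rows of $V$ can be multiplied by factors in $[0,1]$, at most $r/\alpha$ of them different from 1, such that the orthogonal projection onto the column space of the resulting matrix has all diagonal entries at most $\alpha$.*

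**Lemma 4.** *For any $v^0,\dots,v^{h-1}\in U$ there are $\omega_0,\dots,\omega_{h-1}\in[0,1]$ with $\sum_s\omega_s\ge h/2$ such that the following holds. For every $E\subseteq\{0,\dots,h-1\}$ with $|E|\le L$, there is an $\eta\in[-1,1]^h$ with*

$$\forall s\in E:\ \eta_s=-1\ ,\qquad\|\eta\|^2\le2L\ ,\qquad\sum_s\omega_s\eta_s=0\ ,\qquad\sum_s\omega_s\eta_sv^s=\mathbf 0\ .$$

*Proof.* Let the $s$-th row of $V$ consist of a 1 followed by the coordinates of $v^s$ in a basis of $U$. Apply the quoted result with $\alpha=1/(2L)$. Let $\omega_s$ be the factors and $P$ the projection. At most $2L(2n+1)\le h/2$ factors differ from 1, so $\sum_s\omega_s\ge h/2$. As $P$ is positive semi-definite, all its entries are at most $\alpha$ in absolute value.

The absolute row sums of $P_{E,E}$ are at most $1/2$. Hence there is a vector $\zeta$, supported on $E$, with $(\zeta-P\zeta)_s=1$ for $s\in E$ and $\max_s|\zeta_s|\le2$. Put $\eta=P\zeta-\zeta$.

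Then $\eta_s=-1$ on $E$, and $|\eta_s|=|(P\zeta)_s|\le2\alpha L=1$ elsewhere. Moreover,

$$\|\eta\|^2=\zeta^\top(\zeta-P\zeta)=\sum_{s\in E}\zeta_s\le2L\ .$$

Finally, $P\eta=\mathbf 0$, so $\eta$ is orthogonal to the columns of the reweighted matrix. These are the last two equations. □

### 3.4 The Main Theorem

**Lemma 5.** *With probability at least $1/2$, a stage that starts with $\Delta(x)=\Delta$ reduces the cost by at least*

$$\Gamma=\Gamma(\Delta)=\min\left\{\frac{h^2\Delta}{240\,mL},\ \frac{h^2\Delta^2}{240^2\,m^2L^3\sigma_d^2}\right\}\ .$$

*Proof.* This is the number $\Gamma$ from (10). We have $\mathbb E|I^h|\le h^2$. By Markov's inequality, $|I^h|\le q$ with probability at least $3/4$, and in that case the size test never intervenes. With probability at least $1/2$, the event of Lemma 3 occurs as well. Assume both, and suppose for a contradiction that $G^h\le\Gamma$.

Let $E_i=\{s\mid c^s_i>\tau\}$. By Corollary 1,

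$$|E_i|\le L\quad\text{and}\quad\sum_{s\notin E_i}c^s_i\le L\tau\ .\tag{15}$$

Apply Lemma 4 to the vectors $v^s$ from (12), and let $\eta^i$ be the vector that belongs to $E_i$. Put $e_i=x_i-x^*_i\in[-1,1]$ and

$$B_{i,s}:=\rho_i(x_i)-\rho_i(x^*_i)+e_ig^s_i\ .$$

By (4), $B_{i,s}\le\ell_i(g^s_i)$. By (7), $\sum_iB_{i,s}\ge\Delta-\Gamma\ge0$ for every $s$. Consequently,

$$\frac h2(\Delta-\Gamma)\le\sum_{i,s}\omega_sB_{i,s}=\sum_{i,s}\omega_s(1+\eta^i_s)B_{i,s}-\sum_{i,s}\omega_s\eta^i_sB_{i,s}\ .\tag{16}$$

In the first sum on the right, the coefficients lie in $[0,2]$ and vanish for $s\in E_i$. This sum is therefore at most $2\sum_i\sum_{s\notin E_i}\ell_i(g^s_i)$. For $i\notin I^s$ we have $\ell_i(g^s_i)=c^s_i$ and can use (15). The terms with $i\in I^s$ add up to at most $\Gamma$ for each $s$, by (6). Hence

$$\sum_{i,s}\omega_s(1+\eta^i_s)B_{i,s}\le2mL\tau+2h\Gamma\ .\tag{17}$$

In the second sum we substitute (12). By the last two equations of Lemma 4, only the part $e_i\langle\psi_i,u^s\rangle$ of $B_{i,s}$ contributes. The Cauchy-Schwarz inequality, (11) and $\|u^s\|^2\le2\Gamma$ give

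$$\Big|\sum_{i,s}\omega_s\eta^i_sB_{i,s}\Big|\le\sqrt{2mL}\cdot\sqrt{\frac{2hm\sigma^2\Gamma}{n}}\le16\,mL\,\sigma\sqrt\Gamma\le\frac{mL\tau}{6}\ .\tag{18}$$

Here we used $h\le64nL$ and $\sigma\sqrt\Gamma\le\tau/(48\sqrt L)\le\tau/96$.

From (16), (17) and (18) we obtain

$$\Delta\le5\Gamma+\frac{13\,mL\tau}{3h}=5\Gamma+\frac{13}{15}\Delta\ .$$

But $h^2\le m$ implies $\Gamma\le\Delta/240$, so the right-hand side is less than $\Delta$. This is the desired contradiction. □

**Theorem 1.** *Let $\mathcal P$ be any problem of the form (3), let $q=4h^2\le m$, and let $d\ge0$ be any integer with $k+d+1\le\sqrt q/(128\log m)$. Start the method of section 2.3 at a feasible solution $x$ with $\Delta(x)\le\Delta_0$. For $0<\epsilon\le\Delta_0$, put*

$$T:=\log m\cdot\log\frac{2\Delta_0}{\epsilon}+\log^3m\cdot\frac{m\sigma_d^2}{\epsilon}\ .$$

*Then the cost is within $\epsilon$ of the optimum after an expected number of $O(mT/\sqrt q)$ iterations and $O(mT)$ insertions. The hidden constants are absolute.*

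*Proof.* The condition on $d$ is (9). Let $D=2^j\epsilon$ with $0\le j\le\log(\Delta_0/\epsilon)$, and consider the stages that start with $D<\Delta(x)\le2D$. By Lemma 5, each of them reduces the cost by at least $\Gamma(D)$ with conditional probability at least $1/2$. The cost never increases, so there are at most $\lceil D/\Gamma(D)\rceil\le2D/\Gamma(D)$ such successes. The expected number of these stages is thus at most

$$\frac{4D}{\Gamma(D)}\le\frac{4}{h^2}\left(240\,mL+\frac{240^2\,m^2L^3\sigma_d^2}{D}\right)\ .$$

Summing over $j$ gives $O(mT/h^2)$ stages. Each has at most $h$ iterations and at most $4h^2$ insertions. □

In particular, the cost converges to the optimum almost surely, and every limit point of the iterates is then optimal.

We give two applications. Both use $h=\lceil32L(k+d+1)\rceil$ and assume $4h^2\le m$. Otherwise the whole problem fits into one working set of the stated size. The first is the case $\sigma_d=0$.

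**Corollary 2.** *If $\phi_1,\dots,\phi_m$ span a space of dimension at most $d$, then an expected number of*

$$O\left(\frac{m}{k+d+1}\log\frac{2\Delta_0}{\epsilon}\right)$$

*iterations with working sets of size $O((k+d+1)^2\log^2m)$ suffices.*

This covers linear programs, SVMs with linear or polynomial kernels, and quadratic programs whose matrix is a non-negative diagonal matrix plus a positive semi-definite matrix of rank $d$. The numerical data enter only through $\log\Delta_0$.

**Corollary 3.** *Consider problem (1) with $K(z,z')=\exp(-\|z-z'\|^2/2)$ and points $z_i\in\mathbb R^D$ of norm at most $R$. Let $0<\epsilon\le mC/2$ and*

$$p=\left\lceil\max\{1,\ 6R^2,\ \log(mC^2L^2/\epsilon)\}\right\rceil\ .$$

*Starting from $x=\mathbf 0$, an expected number of $O(m\log(mC/\epsilon))$ iterations with working sets of size $O(p^{2D}\log^2m)$ suffices. The expected number of insertions is $O(m\log m\log(mC/\epsilon))$.*

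*Proof.* After scaling the box, we have $k=1$, we may take $\Delta_0=mC$, and

$$\phi_i=Cy_ie^{-\|z_i\|^2/2}\left(z_i^{\otimes j}/\sqrt{j!}\right)_{j\ge0}\ .$$

The symmetric tensors of order less than $p$ form a space of dimension at most $d:=p^D$. With $\mu=\|z_i\|^2$, the squared distance of $\phi_i$ from this space is

$$C^2e^{-\mu}\sum_{j\ge p}\frac{\mu^j}{j!}\le C^2\frac{\mu^p}{p!}\le C^2\left(\frac{e\mu}{p}\right)^p\le C^22^{-p}\ .$$

Thus $m\sigma_d^2/\epsilon\le1/L^2$, and Theorem 1 applies with $T=O(\log m\log(mC/\epsilon))$. □

## 4 The Limits of Working Set Selection

We first show that large working sets alone do not produce the rate of Theorem 1. We then determine what a policy could achieve if selection were free of charge.

### 4.1 Selecting the Largest Terms

*Example 2.* Let $k=0$, let $m$ be even, and let $q\le m/4$ and $\gamma=2\epsilon/m\le1/4$. Consider

$$f(x)=\frac12Z(x)^2-\gamma\sum_ix_i\ ,\qquad Z(x)=\sum_{i\le m/2}x_i-\sum_{i>m/2}x_i\ ,$$

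with starting point $(\gamma,0,\dots,0)$. Here $\sigma_1=0$, and the optimal cost is $-\gamma m$. For $k=0$, the policies of [11] and [19] both select the $q$ largest gap terms.

Suppose that $Z(x)=\gamma$ and $\sum_ix_i\le m/4$. All terms in the first half vanish. The terms in the second half equal $2\gamma(1-x_i)$. At least $q$ of them are positive, and the largest belongs to a variable with $x_i\le1/2$. The working set thus lies in the second half, and the step raises $\sum_ix_i$ by $2\gamma$ and leads to $Z(x)=-\gamma$. The next step is symmetric.

Accuracy $\epsilon$ requires $\sum_ix_i\ge m/2$. Hence $\Omega(m/\gamma)=\Omega(m^2/\epsilon)$ iterations are needed, even with $q=m/4$.

*Example 3.* Consider problem (1) at $x=\mathbf 0$, with any kernel. Suppose there are $m_+\ge q$ positive and $m_->m_+$ negative examples. For a suitably scaled multiplier $\beta$, the gap terms are $\max\{0,C+\beta y_i\}$. Their sum has the unique minimizer $\beta=C$, where the positive examples have the term $2C$ and the negative ones the term 0.

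The $q$ largest terms therefore belong to positive examples. On this working set, the equation $y^\top x=0$ permits no move. The method stays at $\mathbf 0$, which is not optimal. So the policy of Schölkopf and Smola, read as in [11] with the minimizing multiplier, need not converge.

### 4.2 Arbitrary Policies

**Theorem 2.**

1. *Let $4(k+d+2)\le q\le m$. The policy that selects a working set of size at most $q$ with the largest cost reduction reaches accuracy $\epsilon\le\Delta_0$ on any problem (3) after*
$$O\left(\frac mq\left(\log\frac{2\Delta_0}{\epsilon}+\frac{m\sigma_d^2}{\epsilon}\right)\right)$$
*iterations.*
2. *Let $s_0\ge s_1\ge\dots$ be positive numbers, let $\epsilon>0$, and let $m$ be a multiple of $4q$. There is a quadratic problem (3) with $k=0$ and $\sigma_d\le s_d$ for all $d$ such that, starting from $\mathbf 0$, every policy with working sets of size at most $q$ needs at least*
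$$\frac{m^2s_{4q}^2}{32\,q\,\epsilon}\ \text{ iterations}\quad\text{and}\quad\frac{m^2s_{4q}^2}{32\,\epsilon}-q\ \text{ insertions}$$
*to reach accuracy $\epsilon$.*

*Proof.* 1. We use iterated rounding in the manner of Beck and Fiala [3]. Let $x$ be feasible with $\Delta=\Delta(x)>0$, and let $e=x^*-x$. Replace each $\rho_i$ by an affine function that agrees with it at $x_i$ and $x^*_i$. This leaves $f(x)$ and $f(x^*)$ unchanged and does not lower $f$ on the box spanned by $x$ and $x^*$. It suffices to find a good step inside this box for the new cost function.

Let $W$ attain $\sigma=\sigma_d$, and let $\psi_i$ now be the component of $\phi_i$ orthogonal to $W$. Put

$$\alpha=\frac{q}{2m}\ ,\qquad\gamma=\min\left\{1,\frac{\Delta}{2m\sigma^2}\right\}\ ,\qquad z=x+\gamma\alpha e\ .$$

For $t\in[0,1]^m$ let $\delta_i=(t_i-\alpha)e_i$, and impose the conditions

$$\sum_it_i=\alpha m\ ,\qquad A\delta=\mathbf 0\ ,\qquad\nabla f(z)^\top\delta=0\ ,\qquad\Phi\delta\perp W\ .$$

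These are at most $k+d+2\le q/4$ linear equations in $t$, and they imply $\Phi\delta=\sum_i\delta_i\psi_i$. Consider

$$\Psi(t)=\Big\|\sum_i\delta_i\psi_i\Big\|^2+2\sigma^2\sum_it_i(1-t_i)\ .$$

The point $t=(\alpha,\dots,\alpha)$ satisfies the equations and has $\Psi(t)\le2\sigma^2\alpha m$.

Suppose that $t$ has $r\ge q/2$ fractional components. The directions $v$ that are supported on them and preserve the equations form a space of dimension at least $r/2$. On this space the form $\|\sum_iv_ie_i\psi_i\|^2$ has trace at most $r\sigma^2$, so it is at most $2\sigma^2$ for some unit vector $v$. Along $v$, the function $\Psi$ is concave. We can therefore move until one more component is integral, without increasing $\Psi$.

We end with fewer than $q/2$ fractional components and at most $\alpha m=q/2$ ones. The point $x'=z+\gamma\delta$ has components $x_i+\gamma t_ie_i$. It is feasible and differs from $x$ in at most $q$ places. By smoothness and convexity,

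$$f(x')\le f(z)+\frac{\gamma^2}{2}\|\Phi\delta\|^2\le f(x)-\gamma\alpha\Delta+\gamma^2\alpha m\sigma^2\le f(x)-\frac{q}{4m}\min\left\{\Delta,\frac{\Delta^2}{2m\sigma^2}\right\}\ .$$

The bound follows by summing over dyadic ranges of $\Delta$, as in Theorem 1.

2\. Split the variables into $4q$ groups of equal size. Let $X_j$ be the sum of the variables in group $j$, and let $\bar X$ be the mean of the $X_j$. With $\sigma=s_{4q}$ and $\gamma=2\epsilon/m$, put

$$f(x)=\frac{\sigma^2}{2}\sum_{j=1}^{4q}(X_j-\bar X)^2-\gamma\sum_{i=1}^mx_i\ .$$

The feature vectors have norm at most $\sigma$ and span fewer than $4q$ dimensions. Hence $\sigma_d\le s_d$ for all $d$. The optimal cost is $-2\epsilon$, attained at the all-ones vector. Accuracy $\epsilon$ requires $\sum_ix_i\ge m/2$, and therefore $\max_jX_j\ge m/(8q)$.

If a step increases $X_j$, then some variable of group $j$ is in the working set and is positive afterwards. Its partial derivative is then at most zero, which means

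$$X_j\le\bar X+\gamma/\sigma^2\ .\tag{19}$$

Cut the run, from left to right, into maximal blocks of iterations whose working sets have a union of size at most $2q$. Let $M$ be the value of $\max_jX_j$ at the start of a block. Suppose a step in this block raises the maximum to $M'$. At least half of the groups are untouched during the block, so $\bar X\le(M+M')/2$. By (19), $M'\le M+2\gamma/\sigma^2$. The number of blocks, and hence of iterations, is therefore at least

$$\frac{m}{8q}\cdot\frac{\sigma^2}{2\gamma}=\frac{m^2\sigma^2}{32\,q\,\epsilon}\ .$$

By maximality, more than $q$ insertions occur after the first iteration of a block, up to and including the first iteration of the next block. This gives the second bound. □

## 5 Final Remarks and Open Problems

For fixed $k$, the results describe the trade-off raised in [11] in terms of one quantity. Up to logarithmic factors, the number of rows of $Q$ that are fetched is bounded by $m+m^2\sigma_d^2/\epsilon$, and the policy determines the index $d$:

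- $d=0$ for the policy of [12]
- $d$ of order $\sqrt q/\log m$ for the linear-time policy of section 2.3
- $d$ of order $q$ for the best policy, with no further improvement possible in general

The main open problem is whether the square root is the true price of linear-time selection. It enters our proof because a stage needs about $d\log m$ iterations, and each iteration needs about $d\log m$ insertions. A related question is whether the policy can be made deterministic.

Our theorems count iterations and rows of $Q$, and they assume that subproblems are solved exactly. They do not give the best known running time for problems whose low-rank factorization is at hand, where interior point methods apply [8]. We have made no attempt to optimize the constants, which are far too large to guide the choice of $q$ in practice. How the policy behaves with working sets of the customary size remains to be tested.
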